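# The Exact Cost of Approximate Differential Privacy for Marginals and ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal error of approximate differential privacy for one-way marginals and empirical risk minimization (ERM). Gaussian noise and fingerprinting codes determine this error up to unspecified factors. We determine it asymptotically exactly, and show that the Gaussian mechanism does not attain it.

On the algorithmic side, we consider any algorithm that accesses its data through adaptively chosen sums with Gaussian noise. When $\delta$ is negligible in the sample size $n$, a vanishing change to its output distribution makes it $(\epsilon,\delta)$-private at one eighth of the variance required by exact worst-case Gaussian accounting.

We prove a matching lower bound against all private algorithms, using a fingerprinting code whose codewords form a Markov chain. When $\log n\ll\log(1/\delta)\ll p\ll\epsilon n$, the optimal mean squared error for each of $p$ marginals of $\pm1$ data is $(1+o(1))\frac{p\log(1/\delta)}{\epsilon^2n^2}$. We also obtain the exact limit for $p$ copies of any fixed family of linear queries, and for smooth regularized ERM.

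## 1 Introduction

Differential privacy (DP), introduced by Dwork et al. (2006), is often achieved in machine learning by adding Gaussian noise to a sum over the data. In private ERM one minimizes

$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;d_i),\qquad\theta\in\mathbb R^p,$$

and the sums are gradients. For convex Lipschitz losses this gives excess risk $O\big(\frac{\sqrt{p\log(1/\delta)}}{\epsilon n}\big)$.

Lower bounds of this order come from fingerprinting codes (Bun et al., 2018; Bassily et al., 2014). The factor $\sqrt{\log(1/\delta)}$ is obtained by duplicating codewords and applying group privacy (Steinke and Ullman, 2015). Our starting point, Anonymous (n.d.), takes this route for unconstrained ERM and points to the shortage of other lower bound tools.

These results leave open what the optimal error is, and whether Gaussian noise attains it. There is evidence that it should. Its privacy is known exactly, even under adaptive composition (Balle and Wang, 2018; Dong et al., 2022). In high dimension it is also optimal within a broad class of additive noises (Dong et al., 2021).

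We show that Gaussian noise is not optimal, and we find the optimum. This requires both a new mechanism and a new fingerprinting argument.

### 1.1 Our contributions

Write $\Lambda=\log(1/\delta)$. The exact results concern sequences of parameters with $n\to\infty$ and

$$\epsilon\le1,\qquad \log n=o(\Lambda),\qquad \Lambda=o(p),\qquad p=o(\epsilon n).\tag{R}$$

One example is $\epsilon=1$, $n=p^2$, $\delta=n^{-\log n}$.

- **An optimal conversion theorem (Theorem 3.2).** Suppose an algorithm observes sums with standard Gaussian noise, and each record's total contribution has norm at most $\mu$. If $\delta$ is negligible, the algorithm is statistically close to one with $\epsilon\approx\mu\sqrt\Lambda$. Exact accounting for the original algorithm gives $\mu\sqrt{8\Lambda}$ in the worst case. The theorem is non-asymptotic and independent of the dimension and the number of rounds.

- **The exact error of linear queries (Theorem 4.4).** Let each record have $p$ attributes from a fixed finite set $X\subset\mathbb R^r$. Under (R), the optimal squared error per attribute for the sum of the records is $(1+o(1))\Gamma(X)p\Lambda/\epsilon^2$. Here $\Gamma(X)$ is given by an explicit formula involving one attribute. For every $X$, every Gaussian mechanism is asymptotically worse by a factor of at least four.

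- **The exact risk of regularized ERM (Theorem 5.1).** For smooth convex 1-Lipschitz losses with regularizer $\frac\lambda2\|\theta\|^2$, the minimax excess risk under (R) is $(1+o(1))\frac{p\Lambda}{2\lambda\epsilon^2n^2}$.

These results are information-theoretic. We do not give an efficient implementation of the mechanism.

### 1.2 Our techniques

#### 1.2.1 Upper bound

Take $\mu=\epsilon/\sqrt\Lambda$. Call a dataset *steep* at an output if deleting one record lowers the Gaussian density there by more than a factor $e^\epsilon$. This can happen with probability about $\sqrt\delta$, which is too large. We therefore multiply the density at such outputs by another $\sqrt\delta$.

Privacy forces us to undo this discount gradually, by at most $e^\epsilon$ per record. At a typical output, about $K=\Lambda/\epsilon$ deletions are needed to make the dataset steep. Along these deletions the log-density may change by $K\epsilon=\Lambda$, but the Gaussian uses only $K^2\mu^2/2=\Lambda/2$. The unused half pays for the discount, so typical outputs keep their density.

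#### 1.2.2 Lower bound

Group privacy allows about $\Lambda/\epsilon$ copies of a codeword. The evidence that they leave in the output is quadratic in their number. Thus the last copy contributes twice as much as the average copy.

Our code sustains the rate of the last copy. After an initial run of identical rows, the codeword drifts along a Markov chain. We erase the rows in order. Each erasure makes one more step of the chain independent of the output, and the resulting drop in probability offsets the group privacy cost of the next erasure. This doubles the bound that the same calculation gives for identical rows.

### 1.3 Replacement and add/remove

Unless stated otherwise, neighboring datasets differ by replacing a record. For marginals, the Gaussian mechanism needs four times more variance under replacement than under addition or removal. The optimal mechanism has no such gap. In our construction, adding a record can raise the density by about $e^\epsilon$, but can lower it only by $e^{o(\epsilon)}$.

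### 1.4 Related work

| Article | Type | Replacement | Add/remove |
|---|---|---|---|
| Steinke and Ullman (2015) | lower bound | $\Omega(1)$ | $\Omega(1)$ |
| Gaussian mechanism, calibrated as in Balle and Wang (2018) | upper bound | $8+o(1)$ | $2+o(1)$ |
| Ours | upper and lower bound | $1+o(1)$ | $1+o(1)$ |

Table 1: Squared error per coordinate for a sum of records in $\{\pm1\}^p$, in units of $p\Lambda/\epsilon^2$, under (R).

Lee et al. (2024) extend order-optimal ERM lower bounds to other geometries. For linear queries, correlated Gaussian noise is known to be approximately optimal (Nikolov et al., 2013; Edmonds et al., 2020; Nikolov and Tang, 2024). The quantity $\Gamma$ and the duality in Lemma 4.1 come from that line of work. Exact optima are known for local privacy (Asi et al., 2022) and for one-dimensional means under pure DP (Kulesza et al., 2024).

Our mechanism builds on Lipschitz extension of densities (Borgs et al., 2018) and on constructions over sub-datasets (Cummings and Durfee, 2020; Linder et al., 2025; Dharangutte and Sanyal, 2026). Lemma 3.3 is a form of Maurey's empirical method. Applying privacy one record at a time to a conjunction of tests appears, for independent records, in Steinke et al. (2023) and Dharangutte and Sanyal (2026). The new ingredients are the partial discount of steep outputs and the Markov code.

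### 1.5 Roadmap

Section 2 collects standard facts. Section 3 gives the mechanism, Section 4 the lower bound, and Section 5 the consequences for ERM. Section 6 concludes. Proofs are in the appendix.

## 2 Preliminary

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard Gaussian density.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and neighbors $\mathcal D,\mathcal D'$.

**Proposition 2.2 (Group privacy).** *If $\mathcal M$ is $(\epsilon,\delta)$-DP and $\mathcal D,\mathcal D'$ differ in at most $h$ records, then*
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^{h\epsilon}\big(\Pr[\mathcal M(\mathcal D')\in E]+h\delta\big).$$

The next two facts can be found in Vershynin (2018, Sections 2.8 and 4.4).

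**Proposition 2.3 (Bernstein).** *A sum of independent mean-zero variables, each bounded by $b$ in absolute value and with total variance at most $V$, is at least $t>0$ with probability at most $\exp\big(-\frac{t^2}{2V+2bt/3}\big)$.*

**Proposition 2.4.** *If an $N\times p$ matrix $Y$ has independent mean-zero entries bounded by a constant, then $\mathbb E\|Y\|_{\rm op}^2=O(N+p)$.*

## 3 Upper bound

### 3.1 Gaussian sum algorithms

**Definition 3.1.** A *$\mu$-Gaussian sum algorithm* runs for $T$ rounds. In round $t$ it chooses, as a measurable function of $y_1,\dots,y_{t-1}$, a map $g_t$ from records to $\mathbb R^{p_t}$. It then receives

$$y_t=\sum_{d\in\mathcal D}g_t(d)+N(0,I).$$

For every transcript $y=(y_1,\dots,y_T)$ and record $d$, we require $\sum_t\|g_t(d)\|^2\le\mu^2$. The output is a function of $y$. The parameter $n$ is public.

Examples include the Gaussian mechanism, matrix mechanisms and full-batch noisy gradient descent.

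**Theorem 3.2.** *Let $\delta\in(0,1)$ and $\zeta\in(0,1/10]$. For every $\mu$-Gaussian sum algorithm $\mathcal A$ there is an algorithm $\mathcal A'$, defined on datasets of at most $n$ records, with the following properties.*

1. *On every dataset, the outputs of $\mathcal A$ and $\mathcal A'$ are within total variation distance $5\zeta$.*
2. *Under replacement, addition and removal, $\mathcal A'$ is $(\epsilon,\delta)$-DP with*
$$\epsilon=\mu\sqrt{\log(2/\delta)}+\mu\sqrt{8\log(n/\zeta)}+\tfrac32\mu^2+6\zeta.$$

In particular, if $n\to\infty$, $1/n\le\epsilon\le1$ and $\log n=o(\Lambda)$, we may take

$$\zeta=n^{-3},\qquad \mu=(1-o(1))\,\epsilon/\sqrt\Lambda.\tag{1}$$

### 3.2 The mechanism

Set

$$\tau=\mu\sqrt{2\log(n/\zeta)},\qquad K=\Big\lceil\frac{\sqrt{\log(2/\delta)}}\mu+\frac12\Big\rceil,\qquad\epsilon_0=\tau+K\mu^2.$$

Fix a transcript $y$. All quantities below are functions of $y$. We regard a dataset as a multiset $S$, with repeated records indexed separately. For record $i$, let $x_i=(g_1(d_i),\dots,g_T(d_i))$. This vector depends only on $y$ and $d_i$, and $\|x_i\|\le\mu$. The transcript density of $\mathcal A$ is

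$$Q_S=\varphi(z_S),\qquad z_S=y-\sum_{i\in S}x_i.$$

For $i\in S$,

$$\log\frac{Q_S}{Q_{S-i}}=\langle z_S,x_i\rangle+\frac12\|x_i\|^2.\tag{2}$$

Call $S$ *steep* at $y$ if (2) exceeds $\epsilon_0$ for some $i\in S$. Starting from $w_\emptyset=Q_\emptyset$, define

$$w_S=\begin{cases}e^{-K^2\mu^2/2}\,Q_S&\text{if $S$ is steep},\\[2pt] \min\big\{Q_S,\ e^{\epsilon_0}\min_{i\in S}w_{S-i}\big\}&\text{otherwise},\end{cases}$$

and

$$W_S=\max_{S'\subseteq S}e^{-\tau|S\setminus S'|}\,w_{S'}.$$

**On input $S$, the algorithm $\mathcal A'$ samples $y$ with density proportional to $W_S$ and applies the output map of $\mathcal A$.**

The first lemma controls the maximum over exponentially many subsets. It is here that we use the fact that the queries are sums.

**Lemma 3.3.** *For $|S|\le n$ there is a function $\Phi_S$ with $\int\Phi_S\,dy\le e^{3\zeta}$ such that, for all $y$ and all $a\in\mathbb R^S$,*
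$$e^{-\tau\|a\|_1}\,\varphi\Big(z_S+\sum_{i\in S}a_ix_i\Big)\le\Phi_S.$$

Call $y$ *typical* for $S$ if $|\langle z_S,x_i\rangle|\le\tau$ for all $i\in S$.

**Lemma 3.4.** *Typical transcripts have probability at least $1-2\zeta$ under $Q_S$. At each of them, $w_S=Q_S$.*

**Lemma 3.5.** *For all $y$ and $i\in S$,*
$$e^{-\tau}W_{S-i}\le W_S\le e^{\epsilon_0}W_{S-i}+\tfrac\delta2\Phi_S.$$

Theorem 3.2 follows by normalizing $W_S$.

## 4 Lower bound

Fix a finite set $X\subset\mathbb R^r$ with at least two points. A record is an element of $X^p$, and $a\in[p]$ indexes its attributes. The points of $X$ list the possible values of $r$ linear queries on one attribute. Define

$$\mathrm{Err}(X)=\inf_{\mathcal M}\max_{\mathcal D}\frac1p\,\mathbb E\Big\|\mathcal M(\mathcal D)-\sum_{i=1}^nd_i\Big\|^2,\qquad \Gamma(X)=\max_\pi\big(\operatorname{tr}\Sigma_\pi^{1/2}\big)^2.$$

Here $\mathcal M$ ranges over $(\epsilon,\delta)$-DP algorithms, and $\Sigma_\pi$ is the covariance of a distribution $\pi$ on $X$. One-way marginals are the case $X=\{\pm1\}$, where $\Gamma=1$.

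Fix a maximizer $\pi$ with covariance $\Sigma$. Translating $X$ and restricting to its affine hull changes neither quantity. We therefore assume that $\pi$ has mean zero and that $X$ spans $\mathbb R^r$.

**Lemma 4.1.** *The matrix $\Sigma$ is invertible, and $x^\top\Sigma^{-1/2}x\le\sqrt\Gamma$ for every $x\in X$.*

### 4.1 Markov fingerprinting codes

Assume (R) and fix $c\in(0,1)$. We will rule out error $v=c\,\Gamma p\Lambda/\epsilon^2$. Choose constants $\eta\in(0,1/2)$ and an integer $k\ge2$ such that

$$(1-\eta)^3\Big(1-\frac1{2k}\Big)>c(1+\eta)(1+2\eta).\tag{3}$$

Set

$$\rho=1-\frac1k,\qquad m=1+\lceil2k/\eta\rceil,\qquad h=\Big\lfloor\frac{(1-\eta)\Lambda}{k\epsilon}\Big\rfloor,\qquad A=(p/\Lambda)^{1/4}.$$

Implicit constants may depend on $X,c,\eta,k$.

**Codewords.** Draw $B_{m+1}\sim\pi^p$. For $j=m,\dots,1$, obtain $B_j$ from $B_{j+1}$ by redrawing each attribute from $\pi$, independently with probability $1/k$.

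A *block* consists of $kh$ copies of $B_1$ and $h$ copies of each of $B_2,\dots,B_m$. The dataset $\mathcal D$ consists of

$$N=\Big\lfloor \frac n{h(k+m-1)}\Big\rfloor=\Theta(\epsilon n/\Lambda)$$

independent blocks, padded to size $n$ with a fixed record.

Let $\xi_j=B_j-\rho B_{j+1}$. Given $B_{j+1},\dots,B_{m+1}$, the attributes of $\xi_j$ are independent, bounded and mean zero. Their covariances are

$$C_{j,a}=(1-\rho)\big(\Sigma+\rho B_{j+1,a}B_{j+1,a}^\top\big),\qquad \mathbb E\,C_{j,a}=(1-\rho^2)\Sigma.$$

The multiplicities are chosen so that the sum of a block is exactly

$$hk\sum_{j=1}^m\xi_j+h(k-1)B_{m+1}.\tag{4}$$

**Tests.** Fix a block. For a candidate answer $y$, put

$$u=y-(\text{sum of the records outside the block})-h(k-1)B_{m+1},\qquad f_a=\Sigma^{-1/2}\psi(u_a),$$

where $\psi$ projects onto the ball of radius $A\sqrt v$ in $\mathbb R^r$. We say that $y$ *passes test $j$* if both of the following hold:

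$$\sum_af_a^\top C_{j,a}f_a\le V:=(1+2\eta)(1-\rho^2)pv,\tag{5}$$

$$\langle f,\xi_j\rangle\ge t:=(1-\eta)(1-\rho^2)hkp\sqrt\Gamma.\tag{6}$$

The next two lemmas hold for all sufficiently large $n$.

**Lemma 4.2 (Completeness).** *Suppose $\mathcal M$ has expected squared error at most $pv$ on every dataset. There is a block index for which $\mathcal M(\mathcal D)$ passes all $m$ tests with probability at least $\eta/2$.*

**Lemma 4.3 (Soundness).** *Fix $y$, the records outside the block, and $B_{j+1},\dots,B_{m+1}$. Over the choice of $B_j$, test $j$ passes with probability at most $e^{-(1+\eta)h\epsilon}$.*

### 4.2 Our result

**Theorem 4.4.** *For every fixed $X$, under (R),*
$$\mathrm{Err}(X)=(1+o(1))\,\Gamma(X)\,\frac{p\log(1/\delta)}{\epsilon^2}.$$

Consequently, the coefficient of $\mu\sqrt{\log(2/\delta)}$ in Theorem 3.2 cannot be lowered.

**Remark 4.5.** For $X=\{\pm1\}$, the theorem also holds under addition and removal, on datasets of size at most $n$. No translation is needed, and the lower bound proof can erase records by deleting them.

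**Remark 4.6.** Consider adding Gaussian noise of any fixed covariance $H$ to the sum. Under (R), the calibration of Balle and Wang (2018) requires
$$(d-d')^\top H^{-1}(d-d')\le(1+o(1))\frac{\epsilon^2}{2\Lambda}\quad\text{for all records }d,d'.$$
Average over independent $d,d'\sim\pi^p$ and use the Cauchy–Schwarz inequality $\operatorname{tr}H\cdot\operatorname{tr}(H^{-1}(I_p\otimes\Sigma))\ge p^2\Gamma$. This gives $\operatorname{tr}H/p\ge(4-o(1))\mathrm{Err}(X)$. For marginals, taking $d'=-d$ gives the factor $8$.

## 5 Empirical risk minimization

**Theorem 5.1.** *Fix $\beta,\lambda>0$ and assume (R). Consider minimizing $F(\theta)=L(\theta;\mathcal D)+\frac\lambda2\|\theta\|^2$ over $\mathbb R^p$, where the losses are convex, 1-Lipschitz and $\beta$-smooth. The minimax expected excess risk of $(\epsilon,\delta)$-DP algorithms is*
$$(1+o(1))\,\frac{p\log(1/\delta)}{2\lambda\epsilon^2n^2}.$$

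The upper bound simulates objective perturbation (Chaudhuri et al., 2011) with Gaussian sums, using gradient differences as in Johnson and Zhang (2013). Theorem 3.2 also applies without smoothness and in any dimension.

**Corollary 5.2.** *Assume $n\to\infty$, $1/n\le\epsilon\le1$ and $\log n=o(\Lambda)$. Let the losses be convex and 1-Lipschitz on a closed convex set containing $0$, possibly $\mathbb R^p$. Suppose $L(\cdot;\mathcal D)$ has a minimizer of norm at most $1$. There is an $(\epsilon,\delta)$-DP algorithm with expected excess risk at most $(1+o(1))\frac{\sqrt{p\log(1/\delta)}}{\epsilon n}$.*

## 6 Conclusion

We have determined the asymptotic minimax error of approximate DP under (R) for marginals, products of linear queries, and smooth regularized ERM. An optimal algorithm can be statistically close to a Gaussian algorithm that does not itself meet the privacy requirement.

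The exact limit remains open when $\delta$ is only polynomially small, when $p\gg\epsilon n$, and for nonsmooth losses. It is also open whether the limit can be attained in polynomial time.

## References

Anonymous. Tight lower bounds for differentially private ERM. Manuscript under double-blind review, n.d.

H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 2018.

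K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950, 2026.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

J. Dong, W. Su, and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

A. Kulesza, A. T. Suresh, and Y. Wang. Mean estimation in the add-remove model of differential privacy. *ICML*, 2024.

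Y. T. Lee, D. Liu, and Z. Lu. The power of sampling: Dimension-free risk bounds in private ERM. arXiv:2105.13637, 2024.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Omitted proofs

### A.1 Proof of Lemma 3.3

For any fixed real numbers $b_i$,

$$\int\varphi\Big(y-\sum_ib_ix_i(y)\Big)dy=1.\tag{7}$$

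Indeed, the shift in round $t$ depends only on earlier rounds, so we can integrate in the order $y_T,\dots,y_1$.

Put $\Delta=\tau/\mu^2$ and $q=e^{-\tau^2/(2\mu^2)}=\zeta/n$. Define

$$\Phi_S=\sum_{b\in\mathbb Z^S}q^{\|b\|_1}\,\varphi\Big(z_S+\Delta\sum_ib_ix_i\Big).$$

By (7), $\int\Phi_S=\big(\frac{1+q}{1-q}\big)^{|S|}\le e^{2nq/(1-q)}\le e^{3\zeta}$.

Fix $y$ and $a$. Round each $a_i/\Delta$ to an adjacent integer $b_i$, independently and without bias. Then $\mathbb E|b_i|=|a_i|/\Delta$ and $\operatorname{Var}(\Delta b_i)\le\Delta|a_i|$. Hence

$$\mathbb E\Big\|z_S+\Delta\sum_ib_ix_i\Big\|^2\le\Big\|z_S+\sum_ia_ix_i\Big\|^2+\tau\|a\|_1.$$

Also $\mathbb E\log q^{\|b\|_1}=-\tau\|a\|_1/2$. So the expected logarithm of the term indexed by $b$ is at least

$$\log\varphi\Big(z_S+\sum_ia_ix_i\Big)-\tau\|a\|_1.$$

Some term has logarithm at least this expectation, which proves the lemma. ∎

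### A.2 Proof of Lemma 3.4

We use the identity

$$\varphi(z)\,e^{s\langle z,x\rangle}=\varphi(z-sx)\,e^{s^2\|x\|^2/2}.\tag{8}$$

Apply it with $s=\pm\Delta$. By (7) and Markov's inequality, each event $\pm\langle z_S,x_i\rangle>\tau$ has probability at most $e^{\Delta^2\mu^2/2-\Delta\tau}=q$. A union bound proves the first claim.

Next, for every $S'$ and $y$,

$$e^{-K^2\mu^2/2}Q_{S'}\le w_{S'}\le Q_{S'}.\tag{9}$$

This is immediate for empty or steep sets. For other sets it follows by induction, because $e^{\epsilon_0}Q_{S'-i}\ge Q_{S'}$.

Let $y$ be typical for $S$, and obtain $S'$ by deleting $j$ records. Then $z_{S'}$ is $z_S$ plus the $j$ deleted vectors. For $i\in S'$, (2) gives

$$\log(Q_{S'}/Q_{S'-i})\le\tau+(j+\tfrac12)\mu^2.$$

Thus $S'$ is not steep when $j<K$. Unrolling the recursion, $w_S$ is the minimum of the quantities $e^{j\epsilon_0}Q_{S'}$ with $j<K$ and, if $|S|\ge K$, the quantities $e^{K\epsilon_0}w_{S'}$ with $j=K$.

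Expanding the square gives $Q_{S'}\ge e^{-j\tau-j^2\mu^2/2}Q_S$, and therefore

$$e^{j\epsilon_0}Q_{S'}\ge e^{(jK-j^2/2)\mu^2}Q_S.$$

For $j<K$ this is at least $Q_S$. For $j=K$, combining it with (9) gives $e^{K\epsilon_0}w_{S'}\ge Q_S$. Hence $w_S=Q_S$. ∎

### A.3 Proof of Lemma 3.5

Every subset of $S-i$ is a subset of $S$, which gives the left inequality. For the right one, let $S'$ attain the maximum defining $W_S$.

If $i\notin S'$, then $W_S\le W_{S-i}$. If $i\in S'$ and $S'$ is not steep, then $w_{S'}\le e^{\epsilon_0}w_{S'-i}$, so $W_S\le e^{\epsilon_0}W_{S-i}$.

It remains to treat a steep $S'$. Choose $j\in S'$ with $\langle z_{S'},x_j\rangle+\mu^2/2>\epsilon_0$. By (8),

$$
\begin{aligned}
w_{S'}&\le e^{-K^2\mu^2/2}\,\varphi(z_{S'})\,e^{K(\langle z_{S'},x_j\rangle+\mu^2/2-\epsilon_0)}\\
&\le e^{-K(K-1/2)\mu^2}\,e^{-K\tau}\,\varphi(z_{S'}-Kx_j).
\end{aligned}
$$

Apply Lemma 3.3 to the vector $a$ that equals $1$ on $S\setminus S'$, equals $-K$ at $j$, and vanishes elsewhere. Since $\|a\|_1=|S\setminus S'|+K$, we get

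$$W_S\le e^{-K(K-1/2)\mu^2}\Phi_S\le\tfrac\delta2\Phi_S.\qquad∎$$

### A.4 Proof of Theorem 3.2

Let $Z_S=\int W_S$. By (9) and Lemma 3.3, $W_S\le\Phi_S$. By Lemma 3.4, $W_S\ge Q_S$ on typical transcripts. Hence

$$e^{-3\zeta}\le1-2\zeta\le Z_S\le e^{3\zeta}.$$

The minimum of the densities $W_S/Z_S$ and $Q_S$ has integral at least $e^{-3\zeta}(1-2\zeta)\ge1-5\zeta$. This proves the first claim.

Let $S,\tilde S$ be neighbors of any of the three kinds. Lemma 3.5, applied twice in the case of replacement, gives

$$W_S\le e^{\epsilon_0+\tau}W_{\tilde S}+\tfrac\delta2\Phi_S.$$

Integrate over an event and divide by $Z_S$. Since $e^{6\zeta}<2$, the algorithm is $(\epsilon_0+\tau+6\zeta,\delta)$-DP. Finally,

$$\epsilon_0+\tau=2\tau+K\mu^2\le\mu\sqrt{8\log(n/\zeta)}+\mu\sqrt{\log(2/\delta)}+\tfrac32\mu^2.\qquad∎$$

### A.5 Proof of Lemma 4.1

Mixing $\pi$ with weight $s$ on a point $x$ gives covariance $(1-s)(\Sigma+sxx^\top)$.

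Suppose $\Sigma$ is singular, and choose $x\in X$ outside its range. Adding $sxx^\top$ decreases no eigenvalue. It also creates a new eigenvalue of size $\Omega(s)$, since $\Sigma+sxx^\top\succeq s(\Sigma+xx^\top)$. The trace of the square root of the covariance thus changes by $\Omega(\sqrt s)-O(s)$, contradicting maximality for small $s$.

So $\Sigma$ is invertible. The derivative of that trace at $s=0$ is $\frac12(x^\top\Sigma^{-1/2}x-\operatorname{tr}\Sigma^{1/2})$, and it must be nonpositive. ∎

### A.6 Proof of Lemma 4.2

By (R),

$$hk=\Theta(\Lambda/\epsilon)=o(\sqrt v),\qquad 1+p/N=o(\Lambda),\qquad A\to\infty.\tag{10}$$

Let $z=\mathcal M(\mathcal D)-\sum_id_i$, and let $G$ be the event $\|z\|^2\le(1+\eta)pv$. Markov's inequality gives $\Pr[G]\ge\eta/(1+\eta)\ge2\eta/3$.

Put $f^*_a=\Sigma^{-1/2}\psi(z_a)$. This vector is the same for every block. On $G$,

$$\|f^*\|^2=O(pv),\qquad\sum_a\|f_a^*\|^4=O(A^2pv^2).$$

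*Step 1: the error correlates with few blocks.* Let $Y^1,\dots,Y^N$ be independent vectors, each made of $p$ independent mean-zero pieces of constant dimension and bounded norm. The matrix with these rows splits into $O(1)$ matrices covered by Proposition 2.4. So for any random vector $U$ with $\|U\|\le R$, however it depends on the $Y^b$,

$$\frac1N\sum_{b=1}^N\mathbb E\langle U,Y^b\rangle^2=O\big(R^2(1+p/N)\big)=o(R^2\Lambda).$$

For each $j\le m$, apply this twice.

- Take $U=\mathbf 1_Gf^*$, and let $Y^b$ be the vector $\xi_j$ of block $b$. The bound is $o(pv\Lambda)=o((hkp)^2)$.
- Take $U=\mathbf 1_G(f_a^*f_a^{*\top})_a$, and let $Y^b$ be $(C_{j,a}-(1-\rho^2)\Sigma)_a$ for block $b$. The bound is $o(A^2pv^2\Lambda)=o((pv)^2)$.

Since $m$ is constant, some block index satisfies all $2m$ second-moment bounds. Fix it. By Markov's inequality, on $G$ and outside an event of probability $o(1)$, for all $j$,

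$$\langle f^*,\xi_j\rangle=o(hkp),\qquad \sum_af_a^{*\top}C_{j,a}f_a^*\le(1-\rho^2)(1+\eta)pv+o(pv).\tag{11}$$

Here we used $\sum_af_a^{*\top}\Sigma f^*_a=\sum_a\|\psi(z_a)\|^2\le\|z\|^2$.

*Step 2: condition (5).* Write $\Xi=\sum_j\xi_j$. By (4), the answer $y=\mathcal M(\mathcal D)$ has $u=z+hk\Xi$. Since $\psi$ is 1-Lipschitz, $\|f_a-f_a^*\|=O(hk)$ for every $a$. Thus $\|f-f^*\|=o(\sqrt{pv})$. On $G$, replacing $f^*$ by $f$ changes the quadratic form in (11) by $o(pv)$. This proves (5).

*Step 3: condition (6).* On $G$, all but $O(p/A^2)=o(p)$ attributes satisfy $\|z_a\|\le A\sqrt v/2$. By (10), neither $z_a$ nor $u_a$ is clipped at these attributes, so $f_a-f_a^*=hk\Sigma^{-1/2}\Xi_a$. At the remaining attributes, both sides have norm $O(hk)$. Hence

$$\langle f,\xi_j\rangle=\langle f^*,\xi_j\rangle+hk\sum_a\Xi_a^\top\Sigma^{-1/2}\xi_{j,a}+o(hkp).$$

The summands are independent and bounded. Distinct $\xi_j$ are uncorrelated, so each summand has mean $(1-\rho^2)\operatorname{tr}\Sigma^{1/2}=(1-\rho^2)\sqrt\Gamma$. Chebyshev's inequality and (11) give (6), outside another event of probability $o(1)$.

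All tests therefore pass with probability at least $2\eta/3-o(1)$. ∎

### A.7 Proof of Lemma 4.3

The fixed quantities determine $f$ and whether (5) holds. Suppose it does. Then $\langle f,\xi_j\rangle$ is a sum of independent mean-zero terms of size $O(A\sqrt v)$, with total variance at most $V$. Moreover,

$$A\sqrt v\,t/V=O(Ahk/\sqrt v)=O\big((\Lambda/p)^{1/4}\big)=o(1).$$

By Proposition 2.3, (6) has probability at most $\exp(-(1-o(1))t^2/(2V))$. Using $(1-\rho^2)/2=(1-\frac1{2k})/k$ and $hk\epsilon=(1-\eta-o(1))\Lambda$, we find

$$\frac{t^2}{2V}=\frac{(1-\eta)^2(1-\frac1{2k})}{1+2\eta}\cdot\frac{(hk\epsilon)^2}{kc\Lambda}=(1-o(1))\,\frac{(1-\eta)^3(1-\frac1{2k})}{c(1+2\eta)}\,h\epsilon.$$

The strict inequality (3) completes the proof. ∎

### A.8 Proof of Theorem 4.4

*Upper bound.* Take $\mu$ and $\zeta$ from (1), and ask the single query

$$g(d)=\mu\,(p\sqrt\Gamma)^{-1/2}\,\big(\Sigma^{-1/4}d_a\big)_{a\in[p]}.$$

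By Lemma 4.1, $\|g(d)\|\le\mu$. Inverting this linear map estimates the sum with squared error $p\Gamma/\mu^2$ per attribute.

Project each attribute of the estimate onto $n\operatorname{conv}(X)$. This does not increase its squared error, and bounds it by $O(n^2)$. Applying Theorem 3.2 therefore adds only $O(n^2\zeta)=o(1)$ to the expected error.

*Lower bound.* Suppose the bound fails. Then for some $c<1$, along a subsequence, a private algorithm $\mathcal M$ has error at most $v=c\Gamma p\Lambda/\epsilon^2$ per attribute. Fix the block from Lemma 4.2.

Let $\mathcal D_j$ be obtained from $\mathcal D$ by replacing that block's copies of $B_1,\dots,B_j$ with a fixed record. Define

$$\alpha_j=\Pr[\mathcal M(\mathcal D_j)\text{ passes tests }j+1,\dots,m].$$

Then $\alpha_0\ge\eta/2$ and $\alpha_m=1$.

Condition on the records outside the block and on $B_{j+1},\dots,B_{m+1}$. The output $\mathcal M(\mathcal D_j)$ is then independent of $B_j$, and it determines the outcomes of tests $j+1,\dots,m$. By Lemma 4.3,

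$$\Pr[\mathcal M(\mathcal D_j)\text{ passes tests }j,\dots,m]\le e^{-(1+\eta)h\epsilon}\alpha_j.$$

For $j\ge2$, the datasets $\mathcal D_{j-1}$ and $\mathcal D_j$ differ in at most $h$ records. Apply Proposition 2.2 for each realization of the code and average. This gives

$$\alpha_{j-1}\le e^{-\eta h\epsilon}\alpha_j+he^{h\epsilon}\delta.$$

Iterating, and using $\eta(m-1)\ge2k$, we obtain $\alpha_1\le e^{-2kh\epsilon}+mhe^{h\epsilon}\delta$.

Finally, $\mathcal D_0$ and $\mathcal D_1$ differ in at most $kh$ records, and $kh\epsilon\le(1-\eta)\Lambda$. Therefore

$$\alpha_0\le e^{kh\epsilon}\big(e^{-h\epsilon}\alpha_1+kh\delta\big)\le e^{-kh\epsilon}+(m+k)h\,\delta^\eta.$$

Both terms tend to zero, because $kh\epsilon\to\infty$ and $\log h\le\log n=o(\Lambda)$. This contradicts $\alpha_0\ge\eta/2$. ∎

### A.9 Proof of Theorem 5.1

*Lower bound.* Take $\ell(\theta;d)=-\langle\theta,d\rangle/\sqrt p$ for $d\in\{\pm1\}^p$. Then

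$$F(\theta)-\min F=\frac1{2\lambda n^2p}\Big\|\lambda n\sqrt p\,\theta-\sum_id_i\Big\|^2,$$

and Theorem 4.4 applies with $\Gamma=1$.

*Upper bound.* Take $\mu$ and $\zeta$ from (1), and put $s=\sqrt p/(n\mu)$. By (R), $s\to0$. Our target is $(1+o(1))s^2/(2\lambda)$.

For any fixed $b$, the map $\theta\mapsto\theta-(\nabla F(\theta)+b)/(\beta+\lambda)$ contracts distances by the factor $\beta/(\beta+\lambda)$. Its fixed point $\theta_b$ satisfies $\nabla F(\theta_b)=-b$. Write $\theta^*$ for the minimizer of $F$, so $\|\theta^*\|\le1/\lambda$. Strong convexity gives

$$\|\theta_b-\theta^*\|\le\frac{\|b\|}\lambda,\qquad F(\theta_b)-F(\theta^*)\le\frac{\|b\|^2}{2\lambda}.\tag{12}$$

Choose $T=O(\log(1/s))$ so that $T$ steps contract by a factor $s^2$.

Suppose we spend $\mu_0^2$ of the budget $\mu^2$ on an average of vectors of norm at most $\gamma$. The answer has Gaussian noise of root-mean-square norm $\gamma s\mu/\mu_0$. We use three stages.

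1. From $0$, run $T$ steps of noisy gradient descent on $F$, with step size $1/(\beta+\lambda)$ and $\mu_0=s^{0.1}\mu$ per step. Call the result $\hat\theta$.
2. Query $\nabla L(\hat\theta;\mathcal D)$ with $\mu_0^2=(1-2Ts^{0.2})\mu^2$. Its noise $b$ satisfies $\mathbb E\|b\|^2=(1+o(1))s^2$.
3. From $\hat\theta$, run $T$ more steps with $\mu_0=s^{0.1}\mu$. At $\theta$, query the average of $\nabla\ell(\theta;d_i)-\nabla\ell(\hat\theta;d_i)$, with each vector clipped to norm $s^{0.7}$. To form the gradient estimate, add $\lambda\theta$ and the answer from stage 2.

Output the last iterate, projected onto the ball of radius $2/\lambda$. This is a $\mu$-Gaussian sum algorithm, and its excess risk is always $O(1)$.

By Gaussian tail bounds, with probability $1-o(s^2)$ no noise vector exceeds $s^{-0.1}$ times its root-mean-square norm. On this event, the noise norms in the three stages are $O(s^{0.8})$, $O(s^{0.9})$ and $O(s^{1.5})$.

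Contraction gives $\|\hat\theta-\theta^*\|=O(s^{0.8})$, and (12) then gives $\|\hat\theta-\theta_b\|=O(s^{0.8})$. In stage 3, an unclipped step uses the gradient $\nabla F(\theta)+b$ up to error $O(s^{1.5})$. By induction, all iterates stay within $O(s^{0.8})$ of both $\theta_b$ and $\hat\theta$, and smoothness ensures that clipping never occurs.

The last iterate is thus within $O(s^{1.5})$ of $\theta_b$, and the projection is inactive. By smoothness and (12), its excess risk is at most

$$\frac{\|b\|^2}{2\lambda}+O(\|b\|s^{1.5}+s^3)=\frac{\|b\|^2}{2\lambda}+o(s^2).$$

Take expectations and apply Theorem 3.2, which adds $O(\zeta)=o(s^2)$. ∎

### A.10 Proof of Corollary 5.2

Take $\mu$ and $\zeta$ from (1). Run projected noisy subgradient descent from $0$ on the intersection of the domain with the unit ball. Use $T=n^4$ steps, spending $\mu^2/T$ on each.

The subgradient estimates are unbiased, with second moment at most $1+Tp/(n\mu)^2$. With the standard constant step size, the average iterate has expected excess risk at most

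$$\sqrt{\frac1T+\frac p{n^2\mu^2}}=(1+o(1))\frac{\sqrt{p\Lambda}}{\epsilon n}.$$

The excess risk never exceeds $2$, so applying Theorem 3.2 adds at most $10n^{-3}$, which is of lower order. ∎
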